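# A Short Proof of the Bomze–de Klerk Bounds for Standard Quadratic Optimization via Euler Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze and de Klerk bounded the errors of two approximations to the minimum of a quadratic form over the simplex: a linear programming relaxation of the copositive formulation, and the minimum over a regular grid. We obtain both bounds, with the original constants, from one line of polynomial inequalities. It comes from applying a second-order differential operator to a power of $x_1+\dots+x_n$. The proof needs no multinomial expansion, no formula for the value of the relaxation, and no probability.

**Key words:** Standard quadratic optimization; Copositive cone; Approximation algorithms; Euler operator

## 1. Introduction

Let $Q$ be a real symmetric $n\times n$ matrix, and let $\Delta=\{\mathbf x\in\mathbb R^n_+ : x_1+\dots+x_n=1\}$. The standard quadratic optimization problem asks for

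$$p^*:=\min_{\mathbf x\in\Delta}\mathbf x^\top Q\mathbf x . \tag{1}$$

Since this problem is NP-hard, one looks for approximations whose error is small relative to $\bar p-p^*$, where $\bar p:=\max_{\mathbf x\in\Delta}\mathbf x^\top Q\mathbf x$.

The main theorem of Bomze and de Klerk [1, Theorem 3.2] provides two such approximations for each integer $r\ge0$. A linear programming (LP) relaxation approximates $p^*$ from below with relative error at most $1/(r+1)$. The minimum over the grid with denominator $r+2$ approximates it from above with relative error at most $1/(r+2)$. The second bound yields a polynomial-time approximation scheme (PTAS).

The proofs of the full theorem known to us [1, 4, 11] rest on an explicit formula for the coefficients of the polynomial that defines the relaxation. For the grid bound alone there is an averaging argument, due to Nesterov [8] and recast by de Klerk, Laurent and Sun [5].

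We prove both bounds at once without determining those coefficients. The idea is to substitute the Euler operators $x_i\,\partial/\partial x_i$ for the variables of the objective. On forms of degree $r+2$, the eigenvalues of the resulting operator are the objective values on the grid, up to a common factor. Applying it to $(x_1+\dots+x_n)^{r+2}$ therefore turns the grid minimum directly into a feasible solution of the LP.

Section 2 gives the definitions and Section 3 the proof, which uses no result from the literature. Section 4 compares it with earlier proofs and identifies the ingredients that were already known.

### 1.1. PRELIMINARIES; NOTATION

We write $\mathbf e_i$ for the $i$th unit vector, $E_n$ for the all-ones matrix, and $\mathbf x^{\mathbf m}=\prod_i x_i^{m_i}$ for $\mathbf m\in\mathbb N_0^n$. Throughout,

$$q(\mathbf x):=\mathbf x^\top Q\mathbf x,\qquad s(\mathbf x):=x_1+\dots+x_n .$$

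For polynomials $f$ and $g$, the notation $f\preceq g$ means that $g-f$ has no negative coefficient. It implies $f(\mathbf x)\le g(\mathbf x)$ on $\mathbb R^n_+$, and it is preserved under multiplication by $s$.

## 2. Approximations of the copositive cone and the simplex

A symmetric matrix $M$ is copositive if $\mathbf x^\top M\mathbf x\ge0$ on $\mathbb R^n_+$. Thus $p^*$ is the largest $\lambda$ for which $Q-\lambda E_n$ is copositive; see [2]. De Klerk and Pasechnik [6] replace the copositive cone by its polyhedral subcones

$$\mathcal C_n^r:=\{M=M^\top : 0\preceq s^r\,\mathbf x^\top M\mathbf x\},\qquad r=0,1,\dots$$

(In [1] this definition is written with $x_i^2$ in place of $x_i$, which gives the same list of coefficients.) As $\mathbf x^\top E_n\mathbf x=s^2$, the resulting LP is

$$p_{\mathcal C}^{(r)}:=\max\{\lambda : Q-\lambda E_n\in\mathcal C_n^r\}=\max\{\lambda : \lambda s^{r+2}\preceq s^r q\}. \tag{2}$$

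Replacing the simplex by a grid gives instead

$$p_{\Delta(r)}:=\min_{\mathbf y\in\Delta(r)}q(\mathbf y),\qquad \Delta(r):=\{\mathbf y\in\Delta : (r+2)\mathbf y\in\mathbb N_0^n\}.$$

Evaluating the constraint in (2) at a minimizer of (1), and noting that $\Delta(r)\subseteq\Delta$, we get

$$p_{\mathcal C}^{(r)}\le p^*\le p_{\Delta(r)} . \tag{3}$$

## 3. Approximation results

### 3.1. LP-BASED AND GRID APPROXIMATIONS

THEOREM 3.1 (Bomze and de Klerk [1]). *For every real symmetric matrix $Q$ and every integer $r\ge0$,*

$$p^*-p_{\mathcal C}^{(r)}\le\frac{\bar p-p^*}{r+1}\qquad\text{and}\qquad p_{\Delta(r)}-p^*\le\frac{\bar p-p^*}{r+2}.$$

*Proof.* Put $k=r+2$, $D_i=x_i\,\partial/\partial x_i$ and $L=\sum_{i,j}Q_{ij}D_iD_j$. Then

$$k^2p_{\Delta(r)}\,s^k\ \preceq\ Ls^k\ =\ k(k-1)s^rq+k\,s^{k-1}\sum_iQ_{ii}x_i\ \preceq\ k(k-1)s^rq+k\bar p\,s^k . \tag{4}$$

The three steps are justified as follows.

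- Since $D_i\mathbf x^{\mathbf m}=m_i\mathbf x^{\mathbf m}$, the operator $L$ multiplies each monomial $\mathbf x^{\mathbf m}$ of degree $k$ by $q(\mathbf m)=k^2q(\mathbf m/k)\ge k^2p_{\Delta(r)}$. The coefficients of $s^k$ are nonnegative.
- By the product rule, $D_iD_js^k=D_i(kx_js^{k-1})=k(k-1)x_ix_js^{r}+k\,\delta_{ij}x_is^{k-1}$.
- We have $Q_{ii}=q(\mathbf e_i)\le\bar p$.

The two ends of (4) say that $\lambda=(kp_{\Delta(r)}-\bar p)/(k-1)$ is feasible in (2). Hence

$$(r+2)\,p_{\Delta(r)}\le(r+1)\,p_{\mathcal C}^{(r)}+\bar p . \tag{5}$$

By (3), we may replace either $p_{\Delta(r)}$ or $p_{\mathcal C}^{(r)}$ by $p^*$ in (5). The two replacements give the two assertions. □

COROLLARY 3.1 ([1]). *Fix $\epsilon>0$. For rational symmetric $Q$, one can find in polynomial time a point $\mathbf y\in\Delta$ with $q(\mathbf y)-p^*\le\epsilon(\bar p-p^*)$.*

*Proof.* Fix $r\ge0$ with $r+2\ge1/\epsilon$, and evaluate $q$ at the at most $n^{r+2}$ points of $\Delta(r)$. □

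### 3.2. SDP-BASED APPROXIMATIONS

The semidefinite programming (SDP) relaxations of [1] use the cones $\mathcal K_n^r$ from [6, 9]. A symmetric matrix $M$ lies in $\mathcal K_n^r$ if $(\sum_ix_i^2)^r\sum_{i,j}M_{ij}x_i^2x_j^2$ is a sum of squares of polynomials. Put $p_{\mathcal K}^{(r)}:=\sup\{\lambda : Q-\lambda E_n\in\mathcal K_n^r\}$.

COROLLARY 3.2 ([1]). *For every real symmetric $Q$ and every integer $r\ge0$, one has $p^*-p_{\mathcal K}^{(r)}\le(\bar p-p^*)/(r+1)$.*

*Proof.* A nonnegative combination of monomials $\mathbf x^{2\mathbf m}$ is a sum of squares. So $\mathcal C_n^r\subseteq\mathcal K_n^r$, and $p_{\mathcal K}^{(r)}\ge p_{\mathcal C}^{(r)}$. □

Both relaxations also appear in [1] in primal form, where $\operatorname{Tr}(QX)$ is minimized over all $X$ in the dual cone with $\operatorname{Tr}(E_nX)=1$. The error bounds hold for these forms too, because any such $X$ and any feasible $\lambda$ satisfy $\operatorname{Tr}(QX)-\lambda=\operatorname{Tr}((Q-\lambda E_n)X)\ge0$.

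## 4. Comparison with known proofs

As above, let $k=r+2$.

### 4.1. PROOFS THAT COMPUTE THE COEFFICIENTS

The proof in [1] has four preparatory steps. It expands the defining polynomial by the multinomial theorem (Theorem 2.2 there). It simplifies the resulting sums of shifted multinomial coefficients, treating diagonal, off-diagonal and vanishing terms separately (Lemma 2.3). It then describes $\mathcal C_n^r$ by explicit inequalities (Theorem 2.4), and finally solves the LP (Theorem 3.1):

$$p_{\mathcal C}^{(r)}=\frac1{k(k-1)}\min\Big\{q(\mathbf m)-\sum_iQ_{ii}m_i : \mathbf m\in\mathbb N_0^n,\ \sum_im_i=k\Big\}. \tag{6}$$

The most compact version of this route that we know is Sun's [11, Lemma 1 and Theorem 2]. Following Powers and Reznick [10], he obtains (6) by multiplying out a multinomial expansion and collecting terms by means of falling factorials. The coefficients can also be described by symmetrizing tensors; see [7].

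Inequality (5) is not new. With $\max_iQ_{ii}$ in place of $\bar p$, it occurs within the proof in [1] and is stated in [11]. Our proof gives that version as well, since it uses only $Q_{ii}\le\bar p$.

The simplification is that the single line (4) replaces all four preparatory steps. The only fact it uses about the coefficients of $s^k$ is their sign.

Formula (6) is not needed, but it can be recovered afterwards. The equality in (4) reads $k(k-1)s^rq=(L-\sum_iQ_{ii}D_i)s^k$. The operator on the right multiplies $\mathbf x^{\mathbf m}$ by $q(\mathbf m)-\sum_iQ_{ii}m_i$. Every monomial of degree $k$ has a positive coefficient in $s^k$, so (6) follows from (2).

### 4.2. PROOFS BY AVERAGING

Nesterov [8] bounds the expected objective value at a random grid point. De Klerk, Laurent and Sun [5, Section 2] express this expectation as the Bernstein polynomial of $q$, which they compute from three multinomial sums. These arguments prove the second bound of Theorem 3.1.

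They are the closest relatives of our proof. The polynomial $k^{-2}Ls^k$ is the Bernstein polynomial of $q$, and on $\Delta$ the equality in (4) becomes the formula for it in [5]. Computing binomial moments with $x\,d/dx$ is a classical device. De Klerk and Laurent [3] have also used Bernstein approximation to construct positivity certificates, on the hypercube.

Our contribution is to compare $Ls^k$ with $s^k$ coefficient by coefficient, where the averaging proofs compare values at points of $\Delta$. For the grid bound alone, a concise version of Nesterov's argument is about as short as ours. The gain concerns the full theorem: the same differentiation now gives the LP bound too, so the computation described in Section 4.1 can be dropped.

## 5. An example

The following instance, also used in [5, 11], shows that neither constant in Theorem 3.1 can be replaced by a smaller one depending only on $r$.

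EXAMPLE 5.1. Let $Q$ be the identity matrix of order $n\ge k=r+2$, so that $p^*=1/n$ and $\bar p=1$. Integer vectors satisfy $\sum_im_i^2\ge\sum_im_i$, with equality for zero-one vectors. Hence $p_{\Delta(r)}=1/k$. The polynomial $s^rq$ has nonnegative coefficients and lacks the monomial $x_1\cdots x_k$, which occurs in $s^k$. Hence $p_{\mathcal C}^{(r)}=0$.

For $n=k$, both sides of the first bound equal $1/k$. As $n\to\infty$, both sides of the second bound tend to $1/k$.

## 6. Conclusions

Both bounds of Bomze and de Klerk follow from looking at the polynomial $Ls^{r+2}$ in two ways. The action of $L$ on monomials relates it to the grid minimum, and the product rule relates it to the constraint of the LP relaxation. This proves the theorem for all real symmetric matrices and all $r\ge0$, and the PTAS and the SDP bound follow at once.
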